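# WHEN DECAYING LEARNING RATES DESTABILIZE ASYNCHRONOUS VALUE ITERATION WITH CUBIC SPLINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive asynchronous value iteration averages exact Bellman backups over shrinking balls and interpolates the results. We ask whether its decaying learning rates can do harm. We use natural cubic splines for discounted MDPs on an interval, with Lipschitz data, transition densities bounded above and below, and a nonconstant value function. For learning rates $n^{-\rho}$, $0<\rho\le1$, and radii $t^{-\gamma}$, $0<\gamma<\rho/(1+\rho)$, the largest error at the sampled states almost surely fails to vanish. This holds for every such MDP, every discount factor and every learning policy. With any constant learning rate, the same error tends to zero. With learning rate one and regularly shrinking radii, the splines converge uniformly if and only if the radii are square summable.

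## 1 INTRODUCTION

Value iteration (VI) for a Markov decision process (MDP) with a continuous state space has to be combined with function approximation, and the combination need not be stable. The usual safeguard is a non-expansive approximator (Gordon 1995; Stachurski 2008). Local averaging of this kind also underlies the convergence results for online methods in Szepesvári and Smart (2004), Shah and Xie (2018) and Wang (2026).

Yang et al. (2020) propose an online method, adaptive asynchronous value iteration (AAVI), that is meant to admit smooth interpolators. It keeps an estimate at every visited state, averages each new Bellman backup into the estimates inside a shrinking ball, and interpolates. Their convergence theorem assumes Robbins–Monro learning rates and replaces non-expansiveness by a uniform Lipschitz bound on the interpolants. Hu et al. (2024) and Yang et al. (2024) develop Q-learning versions. Unlike those versions, AAVI evaluates its expectations exactly, so its decaying rates have no simulation noise to remove. This raises the question of whether they are at least harmless.

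Divergence of approximate VI has been known since the examples of Baird (1995), Boyan and Moore (1995) and Tsitsiklis and Van Roy (1996). Judd and Solnick (1994) point out that spline interpolation can cause it. These findings concern particular problems, and a fixed linear approximator is always stable when the discount factor is small enough. Karvonen et al. (2019) study the size of the weights obtained by integrating a kernel interpolant, without the feedback present in VI. Recent work on learning rates based on visit counts shows that *removing* the counts can destroy convergence in average-reward problems (Chen and Nanda 2025; Antrobius and Zhang 2026).

In this paper, we show that in AAVI the count-based rates are themselves a cause of instability. We work on an interval, with Lipschitz data and densities bounded above and below. The interpolator is the natural cubic spline, which is the one-dimensional cubic radial basis function interpolant (Gutmann 2001). For a range of polynomial rates and radii, including the one-dimensional choice of Yang et al. (2020), AAVI fails almost surely on *every* such problem with a nonconstant value function, however small the discount factor. We know of no earlier divergence theorem for VI with these quantifiers. The failure occurs when a new state lands very close to an old one. The spline gives the pair large weights of opposite signs, and their unequal learning rates turn this into positive feedback.

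Constant learning rates remove the feedback and, for polynomial radii, restore convergence at the sampled states. For rate one and regularly shrinking radii, we find the exact condition for uniform convergence. We also show that, in any dimension, the Lipschitz hypothesis of Yang et al. (2020) is incompatible with convergence to a nonconstant value function when the radii tend to zero at their prescribed speed.

Section 2 specifies the model. Section 3 describes the algorithm and contains the results and proofs. Section 4 gives an example, and Section 5 concludes.

## 2 PROBLEM SETTING

Consider an MDP $(S,A,p,R,\beta)$ with $S=[0,1]^d$, a finite action set $A$, transition density $p(u|s,a)$, reward $R(s,a)$ and discount factor $\beta\in(0,1)$. We take $d=1$ except in Theorem 4 and Lemma 3. Put
$$Q_V(s,a)=R(s,a)+\beta\int_S V(u)p(u|s,a)\,du,\qquad TV(s)=\max_a Q_V(s,a).$$
The optimal value function $V^*$ is the unique bounded solution of $V^*=TV^*$. It is constant if and only if $\max_aR(\cdot,a)$ is constant. We write $\operatorname{osc}g=\sup g-\inf g$, $\operatorname{Lip}g$ for the Lipschitz constant, and $|U|$ for Lebesgue measure.

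## 3 ALGORITHM DESCRIPTION AND CONVERGENCE ANALYSIS

### 3.1 Algorithm Description

A learning policy generates states $s_0,s_1,\ldots$. It may be randomized and may depend on the whole history, so $\varepsilon$-greedy policies are allowed. For convenience, $s_0$ is itself the outcome of a transition. Let $\mathcal F_t$ be the history just before $s_t$ is drawn, and let $\Lambda_t=\{s_0,\ldots,s_{t-1}\}$.

The inputs are radii $r_t>0$ and learning rates $f(n)\in(0,1]$. Let $I_t(s)$ be the indicator of $|s_t-s|<r_t$, and let $N_t(s_l)=\sum_{j=l}^tI_j(s_l)$.

**Algorithm 1** (AAVI; Yang et al. 2020). Set $V_0=0$. For $t=0,1,\ldots$:

1. Compute the backup $\tilde V_t(s_t)=TV_t(s_t)$.
2. For $s\in\Lambda_t$, set $\tilde V_t(s)=\tilde V_{t-1}(s)+f(N_t(s))I_t(s)\,[\tilde V_t(s_t)-\tilde V_{t-1}(s)]$.
3. Let $V_{t+1}$ interpolate $\tilde V_t$ on $\Lambda_{t+1}$.
4. Choose an action and observe $s_{t+1}$.

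We include the newest state in Step 3, since the original pseudocode, read literally, would fit an empty set at $t=0$. Except in Theorem 4, the interpolant is the natural cubic spline: it is $C^2$, cubic between knots, and linear beyond the extreme knots. With one knot it is constant.

### 3.2 Convergence and Divergence Results

**Assumption 1** For some $K<\infty$, the functions $R(\cdot,a)$ and $p(u|\cdot,a)$ are $K$-Lipschitz for all $u$ and $a$.

**Assumption 2** There are constants such that $0<p_-\le p(u|s,a)\le p_+<\infty$.

**Assumption 3** The radii are nonincreasing and tend to zero, and $t^\gamma r_t$ is eventually nondecreasing for some $\gamma\in(0,1)$.

Assumptions 1 and 2 follow from those of Yang et al. (2020) when their Lipschitz bound on $p$ is uniform in $u$. Assumption 3 covers $t^{-\gamma}$ and $1/\ln(1+t)$. It implies $r_t\ge ct^{-\gamma}$, and $r_j\ge(t/j)r_t$ for $j\ge t$ and large $t$.

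**Theorem 1** Let Assumptions 1–3 hold. Suppose that $c/n\le f(n)\le Cn^{-\rho}$ for some $c,C>0$ and $\rho\in(0,1]$, and that $\gamma<\rho/(1+\rho)$. Then, w.p.1,
$$\sup_t|\tilde V_t(s_t)|=\infty\qquad\text{or}\qquad\liminf_{t\to\infty}\operatorname{osc}TV_t=0.\tag{1}$$
Consequently,
$$\limsup_{t\to\infty}|\tilde V_t(s_t)-V^*(s_t)|\ge\tfrac12\operatorname{osc}V^*\quad\text{w.p.1}.\tag{2}$$

The right side of (2) is the error of the best constant approximation to $V^*$. Suppose two states have the same transition laws, and one has the larger reward under every action. Then the second alternative in (1) is impossible, so the estimates are unbounded.

**Theorem 2** Let Assumptions 1–3 hold and let $f\equiv\alpha\in(0,1]$. Then, w.p.1, for every $\epsilon>0$,
$$\max_{l\le t}|\tilde V_t(s_l)-V^*(s_l)|+\|V_t-V^*\|_1+\|TV_t-V^*\|_\infty=O(t^\epsilon r_t).$$
If $\alpha=1$, the left side is $O(r_t)$.

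**Theorem 3** Let Assumptions 1–3 hold and let $f\equiv1$. If $\sum_tr_t^2<\infty$, then $\|V_t-V^*\|_\infty\to0$ w.p.1. If $\sum_tr_t^2=\infty$ and $V^*$ is nonconstant, then $\sup_t\|V_t\|_\infty=\infty$ w.p.1.

Assumption 3 already gives $\sum_tr_t=\infty$. The Robbins–Monro conditions thus reappear, imposed on the radii.

**Theorem 4** Let $d\ge1$, let Assumptions 1 and 2 hold, and let $V^*$ be nonconstant. Suppose $r_t\downarrow0$ and $\sum_tr_t^{2d}=\infty$. For any $f$ and any interpolation scheme,
$$\mathsf P\big(\sup_t\operatorname{Lip}V_t<\infty\ \text{ and }\ \|V_t-V^*\|_1\to0\big)=0.$$

Yang et al. (2020) require $r_t=\Omega(t^{-\gamma})$ with $\gamma<1/(2d)$, which implies $\sum_tr_t^{2d}=\infty$. In the setting of Theorem 4, their Lipschitz hypothesis and their conclusion therefore cannot hold together.

### 3.3 Preliminary Estimates

Below, $c$ and $C$ are positive constants that do not depend on time, and estimates are meant for large times. Assumptions 1 and 2 give
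$$\|TV-TV'\|_\infty\le\beta\min\{\|V-V'\|_\infty,\ p_+\|V-V'\|_1\},\qquad\operatorname{Lip}TV\le K(1+\|V\|_1).\tag{3}$$
In particular, $V^*$ is Lipschitz.

Let $X=\{x_1<\dots<x_n\}\subset S$ with $n\ge2$. Its *gaps* are the intervals $[x_i,x_{i+1}]$, of length $h_i$. Its *pieces* are the gaps and the two end intervals. Let $q(x)$ be the distance from a knot $x$ to the nearest other knot. Let $n_X(x,u)$ count the knots strictly between $x$ and $u$, and let $k(u)=\#\{i:x_i\le u\}$.

For data $v_i$, put $\delta_i=(v_{i+1}-v_i)/h_i$. Let $\sigma$ be the natural spline interpolant, and let $\bar\sigma$ be the piecewise linear interpolant that is constant on the end intervals. When the data are one at $x$ and zero elsewhere, we write $\psi_x$ and $\bar\psi_x$ for these functions. The exponential decay in the next lemma is classical (Birkhoff and de Boor 1964).

**Lemma 1** The following hold with an absolute constant $C$.

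(a) For $u\in S$,
$$|\sigma-\bar\sigma|(u)\le C\operatorname{dist}(u,X)\sum_i2^{-|k(u)-i|}|\delta_i|,\qquad|\psi_x-\bar\psi_x|(u)\le C\operatorname{dist}(u,X)\frac{2^{-n_X(x,u)}}{q(x)}.$$

(b) If no piece is longer than $\bar h$, then $\|\sigma-\bar\sigma\|_1\le C\bar h^2\sum_i|\delta_i|$ and $\|\psi_x\|_1\le C\bar h^2/q(x)$.

(c) If $x-q<x<x+h$ are consecutive knots and $q\le h/4$, then $\psi_x\ge0$ on $[x,x+h]$ and $\int_x^{x+h}\psi_x\ge h^2/(24q)$.

*Proof.* The slopes $m_i=\sigma'(x_i)$ satisfy (de Boor 2001, Chapter IV)
$$\lambda_im_{i-1}+2m_i+(1-\lambda_i)m_{i+1}=3[\lambda_i\delta_{i-1}+(1-\lambda_i)\delta_i],\tag{4}$$
where $\lambda_i=h_i/(h_{i-1}+h_i)$, $\lambda_1=0$ and $\lambda_n=1$. The matrix is $2I$ plus a tridiagonal stochastic matrix. By the Neumann series, entry $(k,i)$ of its inverse is at most $2^{-|k-i|}$ in absolute value. Hence $|m_k|\le9\sum_i2^{-|k-i|}|\delta_i|$.

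The function $\sigma-\bar\sigma$ vanishes at the knots. Its derivative is bounded by $C(|m_k|+|m_{k+1}|+|\delta_k|)$ on gap $k$, and equals $m_1$ or $m_n$ on an end interval. This proves (a), and integration gives (b).

For (c), let $x=x_i$ and eliminate in (4) from both ends. The multipliers obey recursions of the form $\theta\mapsto(1-\lambda)/(2-\lambda\theta)$, which preserve $[0,1/2]$. Thus
$$m_{i-1}=\theta(3/q-m_i),\qquad m_{i+1}=-\theta'(3/h+m_i)$$
with $\theta,\theta'\in[0,1/2]$. Since $\lambda_i\ge4/5$, equation $i$ gives
$$[2-\lambda_i\theta-(1-\lambda_i)\theta']\,m_i=\frac{3\lambda_i(1-\theta)}q-\frac{3(1-\lambda_i)(1-\theta')}h\ge\frac1q.$$
So $m_i\ge1/(2q)$ and $m_{i+1}\le0$. For $0\le w\le1$, Hermite's formula yields
$$\psi_x(x+wh)=(1-w)^2(1+2w)+hm_iw(1-w)^2-hm_{i+1}w^2(1-w)\ge\frac{h\,w(1-w)^2}{2q}.$$
Integrating proves (c). □

Given $\mathcal F_t$, the state $s_t$ has a density between $p_-$ and $p_+$. We use three consequences.

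**(F1)** The number of visits to an interval $J$ in $m$ steps lies stochastically between binomial variables with success probabilities $p_-|J|$ and $\min(1,p_+|J|)$. Chernoff bounds therefore apply. In particular, with probability $1-O(t^{-2})$, no piece of $\Lambda_t$ is longer than $\bar h_t:=(\ln t)^2/t$.

**(F2)** Let $\xi$ be the vector of states at $k\le3$ distinct times. For $\varphi\ge0$ and intervals $J(\xi)\subset S$,
$$\mathsf E\big[\varphi(\xi)2^{-\#(\Lambda_t\cap J(\xi))}\big]\le C\int_{S^k}\varphi(z)e^{-p_-t|J(z)|/2}\,dz.$$
To see this, fix $\xi=z$ in the joint density and integrate out the other states from last to first.

**(F3)** The trajectory can be generated by thinning (cf. Lewis and Shedler 1979). Take a unit-rate Poisson process of points $(x,w,\zeta)\in S\times[0,p_+]\times[0,\infty)$ and scan it in increasing $\zeta$. Let $s_t$ be the $x$-coordinate of the next point below the graph of its conditional density. The acceptance times form a unit-rate Poisson process. Hence, with probability tending to one,
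$$X_t^-\subset\Lambda_t\subset X_t^+,\qquad X_t^-=\{x:w\le p_-,\ \zeta\le t/2\},\quad X_t^+=\{x:\zeta\le2t\}.\tag{5}$$

We also use Lévy's Borel–Cantelli lemma: adapted events occur infinitely often almost surely on the set where their one-step conditional probabilities have infinite sum (Williams 1991, Section 12.15).

Divide $S$ into $\lceil4/r_t\rceil$ equal closed *cells*, whose lengths lie in $[r_t/5,r_t/4]$. Given a constant $C_1$, call a gap $[y,y']$ of $\Lambda_t$ *amplifying* if $y'-y\ge1/t$ and the following holds. For every $x=y+q$ with $0<q\le2/t^2$, and every finite $X\supset\Lambda_t$ with $X\cap(y,y')=\{x\}$, the spline $\psi_x$ on $X$ satisfies
$$2\le t^2q\int\psi_x(u)p(u|s,a)\,du\le C_1\quad\text{for all }s,a.\tag{6}$$

**Lemma 2** Let $\gamma<1/2$, $\rho\in(0,1]$ and $\epsilon,\pi_0>0$. There are constants $C_0,C_1,c_1$ such that, for large $t$, the knots $\Lambda_t$ satisfy the following with probability at least $1-\pi_0$.

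- **(G1)** No piece is longer than $\bar h_t$.
- **(G2)** $\sum_z\|\psi_z\|_1\le C_0\ln t$.
- **(G3)** $\sum_z1/q(z)\le t^{2+\epsilon}$ and $\sum_zN_{t-1}(z)^{-\rho}/q(z)\le t^{2+\epsilon-\rho(1-\gamma)}$.
- **(G4)** Every cell contains at least $c_1tr_t$ amplifying gaps.

*Proof.* (G1) follows from (F1). With probability $1-O(1/t)$, all distances between knots exceed $t^{-3}$. On that event,
$$\frac1{q(s_l)}\le Z_l:=\sum_{l'<t,\ l'\ne l}\frac1{\max(|s_l-s_{l'}|,t^{-3})}.$$
The functions $\bar\psi_z$ are nonnegative and sum to one. By Lemma 1(a), the sum in (G2) is therefore at most
$$1+C\sum_lZ_l\int|u-s_l|\,2^{-n_{\Lambda_t}(s_l,u)}du.$$
By (F2), each pair $(l,l')$ contributes at most $Ct^{-2}\ln t$ to the mean. Markov's inequality gives (G2), apart from probability $C/C_0+o(1)$.

Next, $\mathsf EZ_l\le Ct\ln t$. With probability tending to one, $N_{t-1}(s_l)\ge cr_t(t-l)/(\ln t)^2$ for all $l<t$. This is trivial when $r_t(t-l)\le(\ln t)^2$, and follows from (F1) otherwise. Moreover,
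$$\sum_{l<t}[r_t(t-l)]^{-\rho}\le Ct^{1-\rho(1-\gamma)}\ln t.$$
Markov's inequality now gives (G3) with probability tending to one.

For (G4), pack the middle half of each cell with intervals $J$ of length $D/t$. Let $n^-(u)$ count the points of $X_t^-$ between $u$ and $J$. Call $J$ *successful* if

(i) $X_t^+\cap J=\emptyset$;

(ii) $X_t^-$ has a point within $D_0/t$ of $J$ on each side;

(iii) the integral of $\operatorname{dist}(u,J)2^{-n^-(u)}$ over $\{\operatorname{dist}(u,J)\le(\ln t)^4/t\}$ is at most $D_0/t^2$.

The integral in (iii) has mean at most $C/t^2$. Thus we can fix $D_0\ge1$, independently of $D$, so that (ii) and (iii) hold together with probability at least $1/2$. They are independent of (i). Hence $J$ is successful with probability at least $\frac12e^{-2p_+D}$.

Each success indicator is independent of all but $O((\ln t)^4)$ others. By Chebyshev's inequality and a union bound, every cell has at least $c_1tr_t$ successes, apart from probability $O((\ln t)^4/(tr_t^2))=o(1)$.

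Assume (5) and (G1), and take $D>D_0$. Distinct successful intervals then lie in distinct gaps $[y,y']$, with lengths between $D/t$ and $3D/t$. Let $x$ and $X$ be as in (6). By Lemma 1(a),
$$\int_{S\setminus[x,y']}|\psi_x|\le\frac{CD_0}{t^2q},$$
with $C$ absolute. Indeed, $[y,x]$ contributes at most $Cq$. Outside $[y,y']$, condition (iii) controls the points within $(\ln t)^4/t$ of $J$, and (G1) gives $n_X(x,u)\ge(\ln t)^2-1$ for the others.

On $[x,y']$, Lemma 1 shows that $\psi_x$ is nonnegative, with integral between $D^2/(25t^2q)$ and $CD^2/(t^2q)$. Choosing $D$ with $p_-D^2/25\ge2+Cp_+D_0$ gives (6). □

**Lemma 3** Let $d\ge1$ and let $V^*$ be nonconstant. There are a unit vector $\mathbf e$, a number $\kappa>0$, and a set $U$ of positive measure at distance at least $\kappa$ from $\partial S$, such that
$$|TV(z+r\mathbf e)-TV(z-r\mathbf e)|\ge2\kappa r$$
whenever $z\in U$, $0<r\le\kappa$ and $\|V-V^*\|_1\le\kappa$.

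*Proof.* For some coordinate vector $\mathbf e$, there is a set of positive measure of interior points $z$ at which $V^*$ and all $Q_{V^*}(\cdot,a)$ are differentiable and $\partial_{\mathbf e}V^*(z)\ne0$. Fix such a point. If $a$ is optimal at $z$, then $V^*-Q_{V^*}(\cdot,a)$ has a minimum at $z$, so the two derivatives agree there.

The function $Q_V(\cdot,a)-Q_{V^*}(\cdot,a)$ has supremum norm and Lipschitz constant $O(\|V-V^*\|_1)$. For small $\kappa$, only actions optimal at $z$ can therefore attain the maximum in $TV(z\pm r\mathbf e)$. Each has symmetric difference quotient within $|\partial_{\mathbf e}V^*(z)|/2$ of $\partial_{\mathbf e}V^*(z)$, and hence so does their maximum. Thus each such $z$ admits some $\kappa=1/m$, and one value of $m$ serves a set of positive measure. □

### 3.4 Decaying Learning Rates

*Proof of Theorem 1.* Suppose that (1) fails with positive probability. Then there are $M,\omega,\pi_0>0$ such that, with $\tau=\inf\{t:|\tilde V_t(s_t)|>M\}$,
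$$\mathsf P(\tau=\infty,\ \liminf_t\operatorname{osc}TV_t>\omega)\ge3\pi_0.$$
Before time $\tau$, all point estimates are bounded by $M$, since they are averages of backups.

Fix $\epsilon>0$ with $5\epsilon<\rho(1-\gamma)-\gamma$. Then also $5\epsilon<1-2\gamma$. Put
$$r=r_t,\qquad W=\lceil t^\epsilon/r\rceil\le Ct^{\gamma+\epsilon},\qquad\eta=t^{-\gamma-\epsilon}=o(r).$$
Let $H_t\in\mathcal F_t$ be the event that (G1)–(G4) hold, $\tau\ge t$, and $\operatorname{osc}TV_t\ge\omega$. By Lemma 2, $\mathsf P(H_t)\ge\pi_0$ for large $t$.

Call a time $j$ *close* if $\operatorname{dist}(s_j,\Lambda_j)\le2/j^2$. Let $E_t$ be the event that $t$ is close, no time in $(t,t+W]$ is close, and $t\le\tau\le t+W$. The events $E_t$ are disjoint. We will prove that
$$\mathsf P(E_t\mid\mathcal F_t)\ge\frac c{t\ln t}\quad\text{on }H_t.\tag{7}$$
Since $\sum1/(t\ln t)=\infty$, this is a contradiction. From now on we condition on a history in $H_t$ and put $g=TV_t$.

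*Step 1: selecting a gap.* By (G2) and (3), both $\|V_t\|_1$ and $\operatorname{Lip}g$ are at most $C\ln t$. Let $\omega_Z$ be the oscillation of $g$ on a cell $Z$, and call $Z$ *active* if $\omega_Z\ge\omega r/10$. There are at most $5/r$ cells, so
$$\sum_{Z\text{ active}}\omega_Z\ge\omega/2.\tag{8}$$

In each cell, discard the amplifying gaps $[y,y']$ for which $N_{t-1}(y)<t^{1-\gamma-\epsilon}$ or $\int_y^{y'}|V_t|>\eta$. The $k$th most recent knot in a cell has count at least $k$. The number discarded is therefore at most $t^{1-\gamma-\epsilon}+C(\ln t)/\eta=o(tr)$, and at least $ctr$ gaps remain.

On a remaining gap, equivalence of norms for cubics gives $|V_t'|\le C\eta t^2$. Hence
$$|V_t(x)-V_t(y)|\le C\eta\quad\text{for }0\le x-y\le2/t^2.\tag{9}$$
Fix a remaining gap in an active cell $Z$, and set
$$b(s)=g(s)-V_t(y),\qquad b^*=\max_{s\in S,\ |s-y|\le r}|b(s)|.$$
Then $b^*\ge\omega_Z/2\ge\omega r/20$, so $\eta=o(b^*)$.

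Since $f(n)\ge c/n$, we can choose a constant $\Gamma_1\ge40/f(2)$ such that, for large $t$,
$$\prod_{3\le n\le t^{\epsilon/2}}\big(1+\Gamma_1f(n)/2\big)\ge t.\tag{10}$$
Put $\theta=f(2)/(8C_1\Gamma_1)$. Let $\Gamma=\Gamma_1$ if $|b(y)|\le\theta b^*$, and let $\Gamma=16/\theta\ge\Gamma_1$ otherwise. We now condition also on $s_t=x$, where
$$\frac\beta{\Gamma t^2}\le x-y\le\frac{2\beta}{\Gamma t^2}.\tag{11}$$
The event (11) has probability at least $c/t^2$.

*Step 2: the next $W$ states.* Apart from conditional probability $O(t^{-\epsilon/2})$, the following hold.

- **(Q1)** Each $s_j$, $t<j\le t+W$, is farther than $2/t^2$ from $\Lambda_t$ and farther than $2\bar h_t$ from $s_t,\ldots,s_{j-1}$.
- **(Q2)** During $[t,t+W]$, each knot of $\Lambda_t$ is updated at most $Ct^\epsilon$ times, and $x$ is updated at least $t^{\epsilon/2}$ times.
- **(Q3)** $\sum_{t<j\le t+W}(M+|V_t(s_j)|)/\operatorname{dist}(s_j,\Lambda_t)\le Wt^{1+2\epsilon}$.

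Indeed, (Q1) fails with probability at most $C(W/t+W^2\bar h_t)$, and (Q2) follows from (F1). By Lemma 1(a) and (G3), the suprema of $M+|V_t|$ over the pieces of $\Lambda_t$ sum to at most $Ct^{1+\epsilon}(\ln t)^2$. Each term in (Q3), restricted to distances above $2/t^2$, thus has mean at most $Ct^{1+\epsilon}(\ln t)^3$. Markov's inequality gives (Q3).

We require one more event.

- **(Q4)** The first update of $x$ occurs at a time $j\le t+W$ with $|b(s_j)|\ge b^*/2$.

Let $J=\{s\in S:|s-x|<r_{t+W},\ |b(s)|\ge b^*/2\}$. The Lipschitz bound on $g$, applied near a point attaining $b^*$, gives
$$|J|\ge c\,\omega_Z/\ln t-2rW/t-4/t^2\ge c'\omega_Z/\ln t.$$
At each step, the probability of landing in $J$ is at least $p_-|J|$, and the probability of updating $x$ is at most $2p_+r$. An update occurs with probability tending to one. So (Q4) has probability at least $c\,\omega_Z/(r\ln t)$.

Since $Z$ is active, this is much larger than $t^{-\epsilon/2}$. A bound of the same form therefore holds for (Q1)–(Q4) together.

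*Step 3: only the estimate at $x$ matters.* Assume (Q1)–(Q4), and suppose that $\tau>t+W$. Put $\Delta_j=\tilde V_j(x)-V_t(x)$. For $t<j\le t+W$, the function $V_t$ is also a natural spline on $\Lambda_j$. With $\psi_z$ and $q(z)$ now referring to $\Lambda_j$, we have
$$V_j-V_t=\sum_{z\in\Lambda_j}D_z\psi_z,\qquad D_z=\tilde V_{j-1}(z)-V_t(z).$$
For $z\in\Lambda_t$, (Q2) gives $|D_z|\le\min\{2M,\ Ct^\epsilon N_{t-1}(z)^{-\rho}\}$. We bound $\sum_{z\ne x}|D_z|/q(z)$ in three parts.

- Knots of $\Lambda_t$ whose nearest neighbor is in $\Lambda_t$ contribute at most $Ct^{2+2\epsilon-\rho(1-\gamma)}$, by (G3).
- Knots of $\Lambda_t$ whose nearest neighbor is $x$ can only be $y$ and $y'$. By Step 1, they contribute at most $Ct^{2+2\epsilon-\rho(1-\gamma)}$ and $Ct$, respectively.
- The other terms come from knots $s_l$ with $t<l<j$ and from at most two neighbors of each. By (Q1), these have $q(z)\ge\operatorname{dist}(s_l,\Lambda_t)$. By (Q3), they contribute at most $Ct^{1+\gamma+3\epsilon}$.

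Lemma 1(b) and the choice of $\epsilon$ now yield
$$\|V_j-V_t-\Delta_{j-1}\psi_x\|_1\le C(\ln t)^4\,t^{3\epsilon-\rho(1-\gamma)}\le\eta.$$
By (Q1), no further knot enters $(y,y')$. So (6) and (11) give $\beta\int\psi_x\,p(\cdot|s,a)\in[\Gamma,C_1\Gamma]$ for every $s$ and $a$. Taking the maximum over actions,
$$TV_j(s_j)=g(s_j)+G_j\Delta_{j-1}+O(\eta)\quad\text{for some }G_j\in[\Gamma,C_1\Gamma].$$

*Step 4: growth.* By (9), $\Delta_t=b(y)+O(\eta)$. If $x$ is updated at time $j$ and $N_j(x)=n$, then
$$\Delta_j=[1+f(n)(G_j-1)]\Delta_{j-1}+f(n)[b(s_j)+O(\eta)].\tag{12}$$
The last bracket is at most $2b^*$ in absolute value. Since $\Gamma\ge4$,
$$|\Delta_{j-1}|\ge8b^*/\Gamma\quad\Longrightarrow\quad|\Delta_j|\ge(1+\Gamma f(n)/2)\,|\Delta_{j-1}|.\tag{13}$$

If $|b(y)|>\theta b^*$, then $|\Delta_t|\ge\theta b^*/2=8b^*/\Gamma$ already. Otherwise, (Q4) and (12) show that after the first update
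$$|\Delta_j|\ge f(2)b^*/2-C_1\Gamma_1\theta b^*-o(b^*)\ge f(2)b^*/5\ge8b^*/\Gamma.$$
In both cases (13) applies at all later updates. By (Q2) and (10), $|\Delta_{t+W}|\ge ctr$, which tends to infinity. But $\tau>t+W$ and (9) imply $|\Delta_{t+W}|\le2M+1$. Hence $\tau\le t+W$, and $E_t$ occurs.

Summing over the remaining gaps of the active cells and using (8), we obtain
$$\mathsf P(E_t\mid\mathcal F_t)\ge c\sum_{Z\text{ active}}tr\cdot\frac1{t^2}\cdot\frac{\omega_Z}{r\ln t}\ge\frac{c'}{t\ln t}.$$
This proves (7), and hence (1).

The first alternative in (1) implies (2). For the second, fix $\omega>0$. Whenever $\operatorname{osc}TV_t<\omega$, we have $|TV_t-V^*|\ge\frac12\operatorname{osc}V^*-3\omega$ on an interval of fixed length next to a maximizer or a minimizer of $V^*$. By Lévy's lemma, $s_t$ falls in that interval at infinitely many such times. Letting $\omega\downarrow0$ gives (2). □

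### 3.5 Constant Learning Rates

*Proof of Theorem 2.* We use contraction over rounds, as in Tsitsiklis (1994), with an additional potential for the overshoot of the spline. By (F1), w.p.1 the pieces of $\Lambda_t$ eventually have length at most $\bar h_t<r_t$. Let
$$e_t=\max_{l\le t}|\tilde V_t(s_l)-V^*(s_l)|,\qquad\Phi_t=\bar h_t^2\sum_i|\delta_i|,$$
where the $\delta_i$ belong to the data $\tilde V_t$ on $\Lambda_{t+1}$. The linear interpolant of these data is uniformly within $e_t+C\bar h_t$ of $V^*$. It is within $C\Phi_t$ of $V_{t+1}$ in $L^1$. By (3),
$$|\tilde V_{t+1}(s_{t+1})-V^*(z)|\le\beta e_t+C(\Phi_t+r_t)\quad\text{if }|z-s_{t+1}|<r_{t+1}.$$
Put $Y_t=\max\{e_t,C_2\Phi_t,C_2r_t\}$, with $C_2\ge1$ so large that the right side is at most $\beta'Y_t$, where $\beta'=(1+\beta)/2$. Then $e_{t+1}\le Y_t$, and it suffices to bound $Y_t$.

Call a gap of $\Lambda_{j+1}$ *marked* at time $j$ if it contains $s_j$ or $s_j\pm r_j$. Almost surely there are at most four such gaps. An unmarked gap is a gap of $\Lambda_j$ whose endpoints are both updated or both left alone. Because the learning rate is constant, its $\delta_i$ is multiplied by $1-\alpha$ or by $1$. A marked gap has $|\delta_i|\le CY_{j-1}/h_i$.

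Let $\chi_j=\bar h_j^2\sum_{i\text{ marked}}1/h_i$. For a suitable $C_3$, the marked gaps contribute at most $C_3\chi_jY_{j-1}$ to $C_2\Phi_j$. Hence
$$Y_j\le(1+C_3\chi_j)Y_{j-1}.$$

Fix $0<\epsilon<1-\gamma$, and fix $n_0\ge1$ with $\theta:=\beta'+(1-\alpha)^{n_0}<1$. For $n$ a power of two, split $(n,2n]$ into $\lceil n^\epsilon\rceil$ blocks of nearly equal length. By (F1), w.p.1 for all large $n$, the balls of each block cover every point of $S$ at least $n_0$ times.

For a block $(t_0,t_1]$, put $\Pi=\prod_{t_0<j\le t_1}(1+C_3\chi_j)$. Then
$$e_{t_1}\le[(1-\alpha)^{n_0}+\beta'\Pi]\,Y_{t_0},$$
$$C_2\Phi_{t_1}\le(1-\alpha)^{n_0}Y_{t_0}+\sum_{t_0<j\le t_1}C_3\chi_jY_{j-1}\le[(1-\alpha)^{n_0}+\Pi-1]\,Y_{t_0}.$$
In the second line, gaps never marked in the block have contracted $n_0$ times, and every other gap is charged to its last marking. Since $\Pi-1\le\Pi^2/4$, we get
$$Y_{t_1}\le\max\{\theta\Pi^2Y_{t_0},\ C_2r_n\}.$$

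Let $G_n\ge1$ be the largest product of the factors $\theta^{1/2}\Pi^2$ over a run of consecutive blocks, including the empty run. Iterating gives
$$Y_{2n}\le G_n\max\{\theta^{n^\epsilon/2}Y_n,\ C_2r_n\},\qquad\max_{n\le t\le2n}Y_t\le\theta^{-1/2}G_nY_n.\tag{14}$$

A marked gap is at least as long as the distance from $\{s_j,s_j\pm r_j\}$ to $\Lambda_j$. Therefore $\mathsf P(\chi_j>z\mid\mathcal F_j)\le C(\ln j)^4/(jz)$. Integrating this tail bound gives
$$\mathsf E[(1+C_3\chi_j)^{1/2}\mid\mathcal F_j]\le1+C(\ln j)^5/j.$$
Thus, given the history before a block, $(\theta^{1/2}\Pi^2)^{1/4}$ has mean at most $\theta^{1/8}(1+o(1))$. Summing over runs gives $\mathsf EG_n^{1/4}\le Cn^\epsilon$.

By the Borel–Cantelli lemma along powers of two, $G_n\le n^{8\epsilon}$ eventually. Since $r_{2n}\ge r_n/2$, (14) yields $Y_t=O(t^{16\epsilon}r_t)$. As $\epsilon$ is arbitrary, the first claim follows.

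If $\alpha=1$, the gaps adjacent to $s_j$ have $\delta_i=0$. We may then restrict $\chi_j$ to the gaps of $\Lambda_j$ containing $s_j\pm r_j$. By a union bound over pairs of knots, such a gap is shorter than $w$ with probability at most $C(jw)^2$. Hence $(\mathsf E\chi_j^{3/2})^{2/3}\le C(\ln j)^4/j$.

By the Minkowski and Markov inequalities, the probability that $\sum\chi_j$ exceeds a given positive number on some block is $O(n^{-\epsilon/2}(\ln n)^6)$. This is summable along powers of two. So $G_n=1$ eventually, and (14) gives $Y_t=O(r_t)$. □

*Proof of Theorem 3.* Suppose first that $\sum r_t^2<\infty$. By Theorem 2, the linear interpolants $\bar\sigma$ converge uniformly to $V^*$. It remains to bound $V_{t+1}-\bar\sigma$.

If $z=s_j\pm r_j$ lies in a gap of $\Lambda_j$, let $h$ be the length of that gap and put
$$H=\sup_u|u-z|\,2^{-n_{\Lambda_j}(z,u)/2},\qquad Z_j^\pm=r_jH/h.$$
Otherwise put $Z_j^\pm=0$.

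For large $t$, the balls used during $(t/2,t]$ cover $S$. Every gap of $\Lambda_{t+1}$ with $\delta_i\ne0$ was therefore last marked by such a point $z$, at a time $j\in(t/2,t]$. Theorem 2 gives $|\delta_i|=O(r_j/h_i)$. In Lemma 1(a), bound the sum by $C\max_i2^{-|k(u)-i|/2}|\delta_i|$. Treating $u$ inside and outside gap $i$ separately gives
$$\|V_{t+1}-\bar\sigma\|_\infty=O\Big(\max_{t/2<j\le t}(r_j+Z_j^++Z_j^-)\Big).$$

We show that $Z_j^\pm\to0$. By monotonicity of the counts,
$$H^4\le4\int|u-z|^3\,2^{-n_{\Lambda_j}(z,u)}du.$$
If $Z_j^\pm>\epsilon$, then two distinct knots satisfy $m:=\max(|s_l-z|,|s_{l'}-z|)<r_jH/\epsilon$. Put $w=r_j/(\epsilon j)$. Bound the indicator of this event by $1$ when $m\le w$, and by $(r_jH/(\epsilon m))^4$ otherwise. By (F2), its probability for a given pair is at most
$$C\iint_{\mathbb R^2}\min\big\{1,\ w^4/\max(|v|,|v'|)^4\big\}\,dv\,dv'\le Cw^2.$$
Summing over pairs gives $\mathsf P(Z_j^\pm>\epsilon)\le Cr_j^2/\epsilon^2$. The Borel–Cantelli lemma proves the first claim.

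Now let $\sum r_t^2=\infty$ and let $V^*$ be nonconstant. Take $U$ and $\kappa$ from Lemma 3. Fix $M$ and put $w=\epsilon r_t/t$. Call a gap $[y,y']$ *narrow* if its length is at most $2w$ and both adjacent pieces have length at least $1/(2t)$.

Let $\sigma$ be a spline bounded by $M$. Norm equivalence on the adjacent pieces gives $|\sigma'|\le CMt$ and $|\sigma''|\le CMt^2$ at $y$ and $y'$. Since $\sigma''$ is linear on $[y,y']$, we have $|\sigma'|\le CMt$ there. Fixing $\epsilon$ small enough, we obtain
$$|\sigma(y')-\sigma(y)|\le\kappa r_t/3.\tag{15}$$

Let $U_t$ be the set of points of $U$ interior to narrow gaps of $\Lambda_t$. Let $U_t'$ consist of those $z\in U$ for which $X_t^-$ has a point in each of $(z-w,z)$ and $(z,z+w)$, while $X_t^+$ has no third point within $1/t$ of $z$. On (5), $U_t'\subset U_t$.

We have $\mathsf E|U_t'|\ge cr_t^2$. Membership in $U_t'$ is independent at distances above $2/t$, and every interval of length $4/t$ meets $U_t'$ in measure at most $Cw$. Hence $\operatorname{Var}|U_t'|\le Cw\,\mathsf E|U_t'|$. Since $w/r_t^2\to0$, it follows that $\mathsf P(|U_t|\ge c'r_t^2)\to1$. Consequently $\sum_t|U_t|=\infty$ w.p.1. Otherwise the sum would be bounded on an event of positive probability, and integrating over that event would give $\sum r_t^2<\infty$.

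Suppose that $\|V_t\|_\infty\le M$ and $\|V_t-V^*\|_1\le\kappa$. Let $z\in U_t$ lie in the gap $[y,y']$. If $s_t=z-r_t$, the value at $y$ becomes $TV_t(z-r_t)$ and the value at $y'$ is unchanged. If $s_t=z+r_t$, the value at $y'$ becomes $TV_t(z+r_t)$ and the value at $y$ is unchanged. The gap remains narrow in both cases.

By Lemma 3 and (15) for $V_t$, one of these two outcomes violates (15) for $V_{t+1}$. Hence
$$\mathsf P(\|V_{t+1}\|_\infty>M\mid\mathcal F_t)\ge p_-|U_t|/2.$$
By Theorem 2, $\|V_t-V^*\|_1\le\kappa$ eventually. Lévy's lemma now shows that $\sup_t\|V_t\|_\infty\le M$ has probability zero, for every $M$. □

### 3.6 The Lipschitz Hypothesis

*Proof of Theorem 4.* Take $U$, $\mathbf e$ and $\kappa$ from Lemma 3. Fix $L$ and a small $\epsilon>0$, and put $r=r_{t+2}$. Given $\mathcal F_t$, with probability at least $cr^d$ we have $s_t=y\in U$ and $s_{t+1}=y'$ within $\epsilon r$ of $y+4\epsilon r\mathbf e$.

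Suppose that $\operatorname{Lip}V_{t+2}\le L$ and $\|V_{t+2}-V^*\|_1\le\kappa$. The estimates at $y$ and $y'$ then differ by at most $5L\epsilon r$. By Lemma 3, for one choice of sign,
$$|TV_{t+2}(y\pm r\mathbf e)-V_{t+2}(y)|\ge\kappa r.$$
With conditional probability at least $cr^d$, the state $s_{t+2}$ falls within $\epsilon r$ of $y+(2\epsilon\pm1)r\mathbf e$, with that sign. Exactly one of $y$ and $y'$ is then updated, at rate $f(3)$ or $f(2)$.

By (3), for small $\epsilon$ the backup differs from both stored estimates by at least $\kappa r/2$. For $\epsilon$ small enough, the two estimates afterwards differ by at least
$$\min\{f(2),f(3)\}\,\kappa r/2-5L\epsilon r>5L\epsilon r.$$
Thus $\operatorname{Lip}V_{t+3}>L$.

Given $\mathcal F_t$, it follows that with probability at least $cr_{t+2}^{2d}$, either $\|V_{t+2}-V^*\|_1>\kappa$ or one of $V_{t+2}$ and $V_{t+3}$ has Lipschitz constant above $L$. These probabilities have infinite sum over multiples of three. Lévy's lemma, applied for each integer $L$, completes the proof. □

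## 4 AN ILLUSTRATIVE EXAMPLE

Take a single action, $p\equiv1$ and $R(s)=s$. The states are independent and uniform, and $V^*(s)=s+\beta/(2(1-\beta))$. Since $\operatorname{osc}TV=1$ for every $V$, the second alternative in (1) cannot occur. Table 1 lists the consequences of Theorems 1–3. Its first row includes the rates and radii used in the one-dimensional experiment of Yang et al. (2020). That experiment uses exponential kriging on a queueing model and is not covered by Theorem 1.

Table 1: Almost sure behavior for $r_t=t^{-\gamma}$ and any $\beta\in(0,1)$.

| $f(n)$ | $\gamma$ | Point estimates | Splines $V_t$ |
|---|---|---|---|
| $n^{-0.9}$ | $(0,9/19)$ | unbounded | unbounded in $L^1$ |
| $1/n$ | $(0,1/2)$ | unbounded | unbounded in $L^1$ |
| $\alpha\in(0,1)$ | $(0,1)$ | converge uniformly | converge in $L^1$ |
| $1$ | $(0,1/2]$ | converge uniformly | converge in $L^1$, unbounded in $L^\infty$ |
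| $1$ | $(1/2,1)$ | converge uniformly | converge uniformly |

Irregular knots alone do not explain the first two rows. Fix any knots whose pieces have length at most $\bar h$, and let $V^+$ be the spline interpolant of $TV$. Lemma 1(a) and (3) give
$$\|V^+-V^*\|_\infty\le(\beta+C\bar h)\|V-V^*\|_\infty+C\bar h.$$
For small $\bar h$, synchronous VI on these knots is therefore stable, with limiting error $O(\bar h)$, however close together some knots are.

## 5 CONCLUSIONS

For cubic splines on an interval, under Assumptions 1–3, polynomially decaying learning rates with $\gamma<\rho/(1+\rho)$ prevent AAVI from converging to any nonconstant value function. Constant rates restore convergence of the point estimates for polynomial radii. With rate one, uniform convergence to a nonconstant value function is equivalent to $\sum r_t^2<\infty$.

The divergence is asymptotic and driven by rare events, so it need not appear in a short run. We have not settled decaying rates with $\gamma\ge\rho/(1+\rho)$, uniform convergence of the splines for constant rates below one, or analogues of Theorems 1–3 in higher dimensions.
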